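# Ranking by Sparse Pairwise Comparison: How Many Base Learners Does Risk Minimization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract—** Ranking by pairwise comparison (RPC) orders $m$ labels by letting $M=m(m-1)/2$ binary models vote. Hüllermeier and Fürnkranz proved that it maximizes the expected Spearman rank correlation if all $M$ models return exact probabilities. We extend this theorem to any budget of $N$ models, $m\le N\le M$, with no assumption on the distribution of rankings. Up to absolute constants, the smallest worst-case loss of expected correlation is $(1-N/M)^{3/4}\,m/N$ if the pairs may be drawn at random, and $(1-N/M)^{3/4}\sqrt{m/N}$ if they are fixed. In particular, $O(m/\varepsilon)$ models suffice to come within $\varepsilon$ of the optimum, whereas the usual sampling bound asks for $O(m/\varepsilon^2)$. The optimal randomized procedure tolerates inexact models, and a variant that loses a factor $\log(2N/m)$ runs in polynomial time.

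## I. INTRODUCTION

Imagine a news portal that wants to arrange 1000 topics in the order a visitor would choose. With RPC, it trains one *base learner* for each pair of topics, which estimates the probability that the visitor prefers the first topic to the second. The topics are then sorted by the sums of these probabilities. By a theorem of Hüllermeier and Fürnkranz [6, Theorem 3], no ranking has a higher expected Spearman correlation with the visitor's own, provided that all estimates are exact. But the portal needs 499,500 base learners. How much does it lose if it can afford only a small part of them?

An obvious idea is to let $N$ random pairs vote. With $m$ labels, each label then receives about $2N/m$ votes, and a variance bound shows that the loss is $O(\sqrt{m/N})$. This ignores the fact that all pairwise probabilities stem from one distribution over rankings. We show that this fact alone reduces the loss to $O(m/N)$, even if the distribution is arbitrary and its majority relation is cyclic. More precisely, with $M=m(m-1)/2$, the best possible guarantee has the order

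$$\Big(1-\frac NM\Big)^{3/4}\frac mN\qquad\text{or}\qquad\Big(1-\frac NM\Big)^{3/4}\sqrt{\frac mN},$$

depending on whether or not the pairs may be chosen at random. Both expressions vanish at $N=M$, which is the case treated in [6].

Section II fixes notation, and Section III states the problem and relates it to earlier work. Our procedure is described in Section IV. The upper bounds and the matching lower bounds are proved in Section V.

## II. PREFERENCE MODELING

A ranking of the labels $\lambda_1,\dots,\lambda_m$ is a permutation $\tau\in\mathcal S_m$, where $\tau(i)$ is the position of $\lambda_i$. The Spearman rank correlation is

$$\rho(\tau',\tau)=1-\frac{6}{m(m^2-1)}\sum_{i=1}^m(\tau'(i)-\tau(i))^2 .$$

Let $\mathcal E$ be the set of the $M$ pairs $e=(i,j)$ with $i<j$. We identify a skew-symmetric $m\times m$ matrix $H$ with the vector $(H_e)\in\mathbb R^{\mathcal E}$. A ranking is represented by the matrix $A^\tau_{ij}=\operatorname{sign}(\tau(j)-\tau(i))$. A distribution $p$ over rankings gives rise to the valued preference relation

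$$A=\sum_\tau p(\tau)A^\tau,\qquad A_{ij}=2\Pr(\lambda_i\succ\lambda_j)-1\quad(i\ne j).$$

These relations form a convex polytope $\mathcal C$. Reversing all rankings shows that $\mathcal C=-\mathcal C$.

The *scores* of $H$ are its row sums,

$$b(H)=\sum_{e\in\mathcal E}H_e\,v_e\in\mathbb R^m,$$

where $v_{(i,j)}$ has entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. Scores always sum to zero.

We write $|\cdot|_1$ and $|\cdot|_2$ for the usual vector norms. For a function $f$ on $\mathcal E$, $Pf$ is its average over $\mathcal E$, and $P_nf$ is its average over a *sample*, that is, over $n$ independent uniform draws from $\mathcal E$. Put $\|f\|=(Pf^2)^{1/2}$ and $\|f\|_n=(P_nf^2)^{1/2}$. The symbols $\eta_1,\eta_2,\dots$ denote independent uniform signs, and $c,C$ are positive absolute constants that may change from line to line.

## III. PREFERENCE LEARNING ON A BUDGET

### A. The Learning Problem

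Each instance $x$ has a conditional distribution $p=\Pr(\cdot\,|\,x)$ over rankings, and hence a relation $A\in\mathcal C$. The *regret* of a prediction $\tau'$ is

$$r(\tau',A)=\max_{\sigma\in\mathcal S_m}\mathbb E_{\tau\sim p}\,\rho(\sigma,\tau)-\mathbb E_{\tau\sim p}\,\rho(\tau',\tau).$$

It depends on $p$ only through $A$ (see Lemma 1).

Let $(1+Y_e)/2$ be the probability that the base learner for the pair $e$ would output at $x$ if it were trained. Base learners are trained separately, so $Y_e$ does not depend on which other pairs are selected. Their error is $\delta=\|Y-A\|$. RPC sorts the labels by decreasing $b_i(Y)$, and the theorem of [6] says that its regret is zero if $\delta=0$.

An *$N$-scheme* consists of a set $G\subseteq\mathcal E$ with $|G|\le N$ and an arbitrary measurable map $\mathbb R^G\to\mathcal S_m$, which turns $(Y_e)_{e\in G}$ into a prediction $\hat\tau$. Only the base learners in $G$ have to be trained. A *randomized $N$-scheme* is a distribution over $N$-schemes, from which one draw is made before training. For exact base learners, $Y=A$, define

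$$R_{\rm det}(m,N)=\inf\,\sup_{A\in\mathcal C}r(\hat\tau,A),\qquad R_{\rm ran}(m,N)=\inf\,\sup_{A\in\mathcal C}\mathbb E\,r(\hat\tau,A),$$

where the infima run over $N$-schemes and randomized $N$-schemes, respectively. Throughout,

$$m\ge8,\qquad m\le N\le M,\qquad K=M-N,\qquad q=K/M .$$

### B. Earlier Approaches

The result of [6] was developed in [7], [8], which examine the loss functions that can be handled with the complete pairwise relation. Bounds for label ranking with estimated models appear in [3], [9]. The pairwise methods in these papers use all pairs. In classification, an adaptive order of evaluation can save comparisons at prediction time [12], but all base learners are still trained.

Ranking from few comparisons has mostly been studied for noisy observations of one true ranking. There, $O(m)$ random comparisons give any fixed accuracy in normalized Kendall distance [16]. Pananjady et al. [11], whose question is closest to ours, obtain an error of order $d^{-1/2}$ for voting on a randomly placed graph of degree $d$. They also separate fixed from random designs. Their models assume stochastic transitivity, which a relation in $\mathcal C$ need not have. For arbitrary tournaments, Ailon [2] nearly minimizes the number of pairwise disagreements with $m\cdot\mathrm{poly}(\log m,1/\varepsilon)$ queries. These queries are adaptive, so they would vary with the instance $x$. To our knowledge, the orders of $R_{\rm det}$ and $R_{\rm ran}$ have not been determined before.

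Several of our tools are borrowed. Subtracting an approximation and sampling only the remainder is the control variate method of Monte Carlo integration (see [10]). Combining three independent fits, and analyzing the result through the expected error of one fit at each point, is due to Aden-Ali et al. [1] in classification. The median of three was studied for regression with a cutoff loss in [5]. Our polynomial-time variant uses the max-norm [14] and a recursive decomposition of rankings like the one in [4].

## IV. SPARSE PAIRWISE PREFERENCE LEARNING

The procedure, called *sparse RPC*, first guesses the outputs of the untrained base learners. It then lets the guesses vote and corrects the outcome with a fresh sample. If only a few pairs have to be left out, it places them inside a small random set $T$ of labels.

For $N=M$, sparse RPC is ordinary RPC. For $N<M$, put $M_t=t(t-1)/2$ and choose parameters as follows.

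- *Case I, $K>M/4$.* Let $t=m$ and $n=n'=\lfloor N/4\rfloor$.
- *Case II, $K\le M/4$.* Let $t$ be the least positive integer with $M_t\ge4K$, and let $n=\lfloor M/24\rfloor$ and $n'=K$.

In Case II we have $4\le t\le m$ and $M_t\le 2M_{t-1}<8K$, so that $M_t\sqrt{t/n'}\le CK^{3/4}$. Since $M^{-1/4}\le\sqrt{m/N}$, in both cases

$$n\ge\frac N{48},\qquad \frac{M_t}{M}\sqrt{\frac t{n'}}\le C\,q^{3/4}\sqrt{\frac mN}.\tag{1}$$

The procedure uses a compact set $\mathcal H\subseteq\mathbb R^{\mathcal E}$ of candidate relations. A *fit* to a sample of size $n$ is an $H\in\mathcal H$ that minimizes $\|Y-H\|_n$ up to an additive error $1/\sqrt n$. It is selected by a fixed rule from the sampled pairs and their values.

1. Draw three independent samples of size $n$ and, independently, a uniform set $T$ of $t$ labels. Let $\mathcal E_T$ be the set of pairs inside $T$. In Case II, repeat this step until at most $2K$ of the $3n$ draws lie in $\mathcal E_T$.
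2. Draw $e_1,\dots,e_{n'}$ independently and uniformly from $\mathcal E_T$.
3. Train the base learners for the pairs in these four samples and for all pairs outside $\mathcal E_T$.
4. Given an instance, compute a fit to each of the first three samples. Let $F$ be their entrywise median.
5. Sort the labels by decreasing entries of

$$\hat b=\sum_{e\notin\mathcal E_T}Y_ev_e+\sum_{e\in\mathcal E_T}F_ev_e+\frac{M_t}{n'}\sum_{s=1}^{n'}(Y_{e_s}-F_{e_s})\,v_{e_s}.\tag{2}$$

The number of base learners is at most $4n\le N$ in Case I, and at most $M-4K+2K+K=N$ in Case II. In Case II, the expected number of draws in $\mathcal E_T$ during one attempt at Step 1 is $3nM_t/M\le K$. By Markov's inequality, each attempt therefore succeeds with probability at least $1/2$.

We consider two choices of $\mathcal H$. The first is $\mathcal C$ itself. The second is

$$\mathcal H_h=\{H\text{ skew-symmetric}:\ H_{ij}=h\,u_i\cdot u'_j\text{ for some vectors with }|u_i|_2,|u'_j|_2\le1\},$$

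where $h=\lceil\log_2(2N/m)\rceil$. This set is convex and is described by linear constraints on a $2m\times2m$ Gram matrix. A fit can thus be computed in polynomial time by semidefinite programming.

## V. SPARSE RPC AND RISK MINIMIZATION

### A. Regret and Scores

We start with a quantitative form of the argument in [6]. Put $\gamma=3/(m(m^2-1))$.

**Lemma 1:** Let $A\in\mathcal C$ and $b=b(A)$. For every ranking $\tau'$,

$$r(\tau',A)=\gamma\sum_{i<j}\Big(|b_i-b_j|-A^{\tau'}_{ij}(b_i-b_j)\Big),\tag{3}$$

$$r(\tau',A)+r(\tau',-A)\ge 3|b|_1/m^2.\tag{4}$$

If $\tau'$ sorts a vector $\hat b$ in decreasing order, then

$$r(\tau',A)\le 3|\hat b-b|_1/M.\tag{5}$$

*Proof:* We have $\tau(i)=(m+1-b_i(A^\tau))/2$, and $\sum_i\tau(i)^2$ does not depend on $\tau$. Hence, up to a term that does not depend on $\tau'$, the expected correlation equals

$$\gamma\sum_i b_i(A^{\tau'})\,b_i=\gamma\sum_{i<j}A^{\tau'}_{ij}(b_i-b_j).$$

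Sorting by $b$ makes every summand on the right equal to $|b_i-b_j|$. This gives (3).

The left side of (4) is thus $\gamma\sum_i\sum_j|b_i-b_j|$. This is at least $\gamma m|b|_1$, because $\sum_jb_j=0$.

For (5), a summand in (3) is nonzero only if $\tau'$ orders $i$ and $j$ against $b$. It then equals $2|b_i-b_j|\le2|\hat b_i-b_i|+2|\hat b_j-b_j|$. Summing and using $2\gamma(m-1)\le3/M$ proves the claim. $\square$

### B. Upper Bounds

Say that $\mathcal H$ has *width* $w\ge1$ if, for all $n$, all pairs $e_1,\dots,e_n$ (repetitions allowed) and all $a\in\mathbb R^n$,

$$\mathbb E\max_{H\in\mathcal H}\sum_{s=1}^n\eta_sa_sH_{e_s}\le w\,|a|_2 .\tag{6}$$

It will be important that the weights $a_s$ are arbitrary.

**Lemma 2:** The polytope $\mathcal C$ has width $C\sqrt m$. The set $\mathcal H_h$ has width $Ch\sqrt m$, and every $A\in\mathcal C$ is within $\|\cdot\|$-distance $\sqrt{m/N}$ of $\mathcal H_h$.

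*Proof:* For $\mathcal C$, the maximum in (6) is attained at some $A^\tau$. Any $m$ distinct pairs contain a cycle, and no ranking orients that cycle cyclically. So the functions $e\mapsto A^\tau_e$ have VC dimension less than $m$, as also noted in [2].

A class of Boolean functions of VC dimension $d$ has, for every probability measure $\mu$ and every $\alpha\in(0,1)$, an $\alpha$-net in $L^2(\mu)$ of size at most $(2/\alpha)^{Cd}$ [15, Theorem 8.3.18]. For $a\ne0$, let $\mu$ be the law of $e_s$ when $s$ has probability $a_s^2/|a|_2^2$. The sums in (6) form a centered process with subgaussian increments for $|a|_2$ times the $L^2(\mu)$ distance. Dudley's inequality [15, Theorem 8.1.3] bounds the expected maximum by

$$C|a|_2\int_0^1\sqrt{m\log(2/\alpha)}\,d\alpha\le C\sqrt m\,|a|_2 .$$

For $\mathcal H_h$ we use Grothendieck's inequality (see [14]): for any real matrix $W$ and vectors of length at most one,

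$$\sum_{i,j}W_{ij}\,u_i\cdot u'_j\le2\max_{y,z\in\{\pm1\}^m}\sum_{i,j}W_{ij}y_iz_j .$$

So the maximum in (6) is at most $2h$ times a maximum of $4^m$ sums of the form $\sum_s\pm\eta_sa_s$. The latter maximum has expectation at most $|a|_2\sqrt{2\ln4^m}$.

For the last claim, convexity allows us to assume $A=A^\tau$. Split the ranking as evenly as possible into two intervals, split each of these again, and continue for $h$ rounds. Empty intervals are allowed. Let $B^l$ agree with $A^\tau$ on the pairs first separated in round $l$, and be zero elsewhere.

Take an orthonormal basis indexed by the intervals of round $l$. Let $u'_j$ be the basis vector of the interval containing $j$. Let $u_i$ be the basis vector of the sibling of the interval containing $i$, with sign $+$ if that sibling comes later and $-$ otherwise. Then $B^l_{ij}=u_i\cdot u'_j$, so $hB^l\in\mathcal H_h$, and $\sum_lB^l\in\mathcal H_h$ by convexity.

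After $h$ rounds, each label shares its interval with at most $\lceil m/2^h\rceil-1\le(m-1)/2^h$ others. Hence $\|A^\tau-\sum_lB^l\|^2\le2^{-h}\le m/N$. $\square$

**Lemma 3:** Let $\mathcal H$ have width $w$, let $a\in\mathbb R^{\mathcal E}$, and let $\psi_e:\mathbb R\to\mathbb R$ be 1-Lipschitz for each $e$. Then

$$\mathbb E\max_{H\in\mathcal H}\,(P-P_n)\big[a_e\psi_e(H_e)\big]\le\frac{2w\|a\|}{\sqrt n}.$$

*Proof:* By symmetrization [13, Lemma 26.2], the left side is at most

$$\frac2n\,\mathbb E\max_H\sum_s\eta_sa_{e_s}\psi_{e_s}(H_{e_s}).$$

The contraction lemma [13, Lemma 26.9] states that applying a 1-Lipschitz map to each coordinate of a set $V\subseteq\mathbb R^n$ does not increase $\mathbb E\sup_{y\in V}\sum_s\eta_sy_s$. Condition on the sample and use the maps $y\mapsto a_{e_s}\psi_{e_s}(y/a_{e_s})$, omitting terms with $a_{e_s}=0$. This removes $\psi$ from the expression. By (6), what remains is at most $(2w/\sqrt n)\,\mathbb E\|a\|_n\le2w\|a\|/\sqrt n$. $\square$

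**Lemma 4:** Let $\mathcal H$ have width $w$, and let $\Delta=\min_{H\in\mathcal H}\|Y-H\|$. The entrywise median $F$ of the fits to three independent samples of size $n$ satisfies

$$\big(\mathbb E\|Y-F\|^2\big)^{1/2}\le6\big(w/\sqrt n+\Delta\big).$$

*Proof:* Let $H^*$ attain $\Delta$, let $\hat H$ be one fit, and define the nonrandom weights

$$a_e=\mathbb E\,|\hat H_e-H^*_e| .$$

By the definition of a fit, $\|\hat H-H^*\|_n\le2\|Y-H^*\|_n+1/\sqrt n$. Apply Lemma 3 with these weights and $\psi_e(y)=|y-H^*_e|$, and then the Cauchy–Schwarz inequality twice:

$$\begin{aligned}\|a\|^2&=\mathbb E\,P\big[a\,|\hat H-H^*|\big]\\&\le\frac{2w\|a\|}{\sqrt n}+\mathbb E\big[\|a\|_n\,\|\hat H-H^*\|_n\big]\\&\le\|a\|\Big(\frac{3w}{\sqrt n}+2\Delta\Big).\end{aligned}$$

Thus $\|a\|\le3w/\sqrt n+2\Delta$.

Among three real numbers, at least two are as large in absolute value as their median. Therefore

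$$\operatorname{med}(y_1,y_2,y_3)^2\le|y_1y_2|+|y_1y_3|+|y_2y_3| .$$

Apply this to the deviations of the three fits from $H^*_e$. Independence gives $\mathbb E(F_e-H^*_e)^2\le3a_e^2$. Hence $(\mathbb E\|Y-F\|^2)^{1/2}\le\Delta+\sqrt3\,\|a\|$, and the claim follows. $\square$

**Theorem 5:** Let $A\in\mathcal C$, and let the base learners have error $\delta$. Sparse RPC with $\mathcal H=\mathcal C$ satisfies

$$\mathbb E\,r(\hat\tau,A)\le C\Big(q^{3/4}\,\frac mN+\delta\Big).$$

The polynomial-time variant with $\mathcal H=\mathcal H_h$ satisfies

$$\mathbb E\,r(\hat\tau,A)\le C\Big(q^{3/4}\,\frac mN\log\frac{2N}m+\delta\Big).$$

*Proof:* We have $|b(Y)-b(A)|_1\le2\sum_e|Y_e-A_e|\le2M\delta$. Together with (5), this settles the case $N=M$.

Let $N<M$, and condition on the outcome of Step 1, which determines $T$ and $F$. By (2), the vector $\hat b-b(Y)$ has mean zero and is supported on $T$. Since $|v_e|_2^2=2$ and the draws of Step 2 are independent,

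$$\mathbb E\big[\,|\hat b-b(Y)|_2^2\ \big|\ \text{Step 1}\big]\le\frac{2M_t}{n'}\sum_{e\in\mathcal E_T}(Y_e-F_e)^2 .$$

In a single attempt at Step 1, $T$ is independent of the three samples. By Lemma 4, the last sum then has expectation at most $36M_t(w/\sqrt n+\Delta)^2$. Conditioning on the success of the attempt at most doubles this. Using $|\cdot|_1\le\sqrt t\,|\cdot|_2$ on $T$, we obtain

$$\mathbb E\,|\hat b-b(Y)|_1\le12\,M_t\sqrt{t/n'}\,\big(w/\sqrt n+\Delta\big).$$

Now (5) and (1) give

$$\mathbb E\,r(\hat\tau,A)\le C\,q^{3/4}\sqrt{\frac mN}\Big(\frac w{\sqrt N}+\Delta\Big)+6\delta .$$

By Lemma 2, we may insert $w=C\sqrt m$ and $\Delta\le\delta$ for $\mathcal C$, and $w=Ch\sqrt m$ and $\Delta\le\delta+\sqrt{m/N}$ for $\mathcal H_h$. Since $q^{3/4}\sqrt{m/N}\le1$, both claims follow. $\square$

For fixed pairs we drop the guesses, but one sample must now work for all relations at once.

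**Lemma 6:** $R_{\rm det}(m,N)\le C\,q^{3/4}\sqrt{m/N}$.

*Proof:* We may assume $N<M$. Use (2) with $Y=A$, $F=0$ and a fixed set $T$ of $t$ labels. This requires at most $M-M_t+n'\le N$ pairs. In this proof, $P$ and $P_{n'}$ refer to $\mathcal E_T$, and $\mathcal C_T$ is the polytope for the labels in $T$.

For $z\in\{\pm1\}^T$ put $Z_{ij}=(z_i-z_j)/2$. Then

$$|\hat b-b(A)|_1=\max_z\,2M_t\,(P_{n'}-P)[Z_eA_e].$$

We have $Z\in\mathcal C_T$: put the labels with $z_i=1$ first, and order each of the two groups uniformly at random. The restriction of $A$ to $T$ lies in $\mathcal C_T$ as well. So do $H^\pm=(Z\pm A)/2$, and $Z_eA_e=(H^+_e)^2-(H^-_e)^2$. It follows that

$$\sup_{A\in\mathcal C}|\hat b-b(A)|_1\le2M_t\Big(\max_{H\in\mathcal C_T}(P_{n'}-P)[H_e^2]+\max_{H\in\mathcal C_T}(P-P_{n'})[H_e^2]\Big).$$

Apply Lemmas 2 and 3 to the $t$ labels of $T$, with $a_e=2$ and $\psi_e(y)=\mp\min(y^2,1)/2$. Each maximum has expectation at most $C\sqrt{t/n'}$. Fix a sample for which the right side does not exceed its expectation, and conclude by (5) and (1). $\square$

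### C. Lower Bounds

The hard relations must come from actual distributions over rankings. The next lemma supplies them. We use Khintchine's inequality in the form

$$\mathbb E\,|u\cdot\eta|\ge|u|_2/\sqrt3,\tag{7}$$

which follows from Hölder's inequality and $\mathbb E(u\cdot\eta)^4\le3|u|_2^4$.

**Lemma 7:** Let $J:\{1,\dots,m\}\to\{1,\dots,k\}$ be any map, and let $u_1,\dots,u_m\in\mathbb R^k$ have length at most one. Then $\mathcal C$ contains the matrix

$$A_{ij}=\tfrac17\big(u_i(J(j))-u_j(J(i))\big).$$

*Proof:* Given $y,z\in\{\pm1\}^m$, divide the labels into four classes according to $(y_i,z_i)$. Arrange the classes in the cyclic order $(+,+),(-,+),(-,-),(+,-)$. Start this cycle at a uniformly chosen class, and order each class uniformly at random. A class precedes its successor with probability $3/4$ and the opposite class with probability $1/2$. The resulting relation is therefore

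$$\tfrac14(y_iz_j-z_iy_j).\tag{8}$$

By convexity, (8) belongs to $\mathcal C$ for all $y\in[-1,1]^m$ and $z\in\{\pm1\}^m$.

Consider the vectors $\mathbb E[f(\eta)\eta]$, where $f$ ranges over the maps $\{\pm1\}^k\to[-1,1]$. They form a compact convex set with support function $u\mapsto\mathbb E|u\cdot\eta|$. By (7), this set contains the ball of radius $1/\sqrt3>4/7$. Choose $f_i$ with $\mathbb E[f_i(\eta)\eta]=4u_i/7$. Put $y_i=f_i(\eta)$ and $z_j=\eta_{J(j)}$ in (8), and average over $\eta$. $\square$

We treat small and large budgets separately. In both cases, the bound on $R_{\rm det}$ comes from a relation $A$ that vanishes on $G$. The scheme then predicts the same ranking for $A$ and $-A$, so (4) applies. The bound on $R_{\rm ran}$ comes from a distribution over $\mathcal C$ under which *every* $N$-scheme has large average regret. Put $\ell=\lfloor m/2\rfloor$.

**Lemma 8:** If $N\le\ell^2/9$, then $R_{\rm det}(m,N)\ge c\sqrt{m/N}$ and $R_{\rm ran}(m,N)\ge c\,m/N$.

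*Proof:* Let $k=\lceil9N/\ell\rceil$ and $g=\lfloor\ell/k\rfloor$. Then $k\le\ell$, $k\le10N/\ell$ and $g\ge\ell/(2k)$. Form $k$ disjoint groups of $g$ labels each from the labels with index greater than $\ell$.

For $\xi\in[-1,1]^{\ell\times k}$, let $A_{ij}=\xi_{is}/(7\sqrt k)$ if $i\le\ell$ and $j$ is in group $s$. Let all other entries above the diagonal be zero. Then $A\in\mathcal C$ by Lemma 7: put all ungrouped labels into a group $k+1$, take $u_i=(\xi_{i1},\dots,\xi_{ik},0)/\sqrt k$ for $i\le\ell$, and take $u_i=0$ otherwise. For $i\le\ell$,

$$b_i=\frac{g}{7\sqrt k}\,S_i,\qquad S_i=\sum_{s=1}^k\xi_{is}.$$

A scheme sees at most $N\le\ell k/9$ entries of $\xi$.

For the first claim, set the entries it sees to $0$ and all others to $1$. Then $A$ vanishes on $G$, and

$$|b|_1\ge\frac{g}{7\sqrt k}\cdot\frac{8\ell k}9\ge c\,m^2\sqrt{m/N}.$$

Now apply (4).

For the second claim, let the entries of $\xi$ be independent uniform signs. Let $O_i$ be the sum of the observed entries in row $i$. Then $O_i$ is the conditional mean of $S_i$ given the observations, and $\sum_i\mathbb E\,O_i^2\le N$. Since $\hat\tau$ is determined by the observations,

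$$\mathbb E\sum_{i<j\le\ell}A^{\hat\tau}_{ij}(S_i-S_j)\le(\ell-1)\sum_i\mathbb E|O_i|\le(\ell-1)\sqrt{\ell N}\le\frac{\ell(\ell-1)\sqrt k}3 .$$

On the other hand, $\mathbb E|S_i-S_j|\ge\sqrt{2k/3}$ by (7). All summands in (3) are nonnegative, so we may keep only those with $i<j\le\ell$. This yields

$$\mathbb E\,r(\hat\tau,A)\ge\frac{\gamma\,g\,\ell(\ell-1)}7\Big(\frac1{\sqrt6}-\frac13\Big)\ge c\,\frac mN,$$

because $g\ge\ell^2/(20N)$. $\square$

When few pairs are missing, independent entries are not hard enough, because the scores lie so far apart that the missing pairs rarely change their order. We therefore use a distribution that keeps the scores close together.

**Lemma 9:** $R_{\rm det}(m,N)\ge c\,K^{3/4}m^{-2}$ and $R_{\rm ran}(m,N)\ge c\,K^{3/4}m^{-5/2}$.

*Proof:* Assume $K\ge1$, and put $\theta=\sqrt K$. After enlarging $G$ if necessary, the graph $U=\mathcal E\setminus G$ has exactly $K$ edges. Call a label *light* if its degree in $U$ is at most $2\theta$. Fewer than $\theta$ labels are not light, and they span fewer than $K/2$ edges. Hence

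$$\sum_{i\text{ light}}\deg_U(i)\ge K/2.\tag{9}$$

*Fixed pairs.* There is a set $L$ of light labels such that at least $K/8$ edges of $U$ leave $L$. Indeed, by (9) this holds in expectation if each light label is included independently with probability $1/2$.

For $i\in L$, let $u_i$ be the indicator vector of the $U$-neighbors of $i$ outside $L$, divided by $\sqrt{2\theta}$. Let $u_i=0$ otherwise. Lemma 7, with $J$ the identity, gives a relation in $\mathcal C$ that vanishes on $G$ and has

$$|b|_1\ge\sum_{i\in L}b_i\ge\frac{K}{56\sqrt{2\theta}}\ge\frac{K^{3/4}}{80}.$$

The first claim follows from (4).

*Random pairs.* Let $V$ be the $m\times M$ matrix with columns $v_e$, so that $b(H)=VH$ and $VV^\top=mI-\mathbf 1\mathbf 1^\top$. Let $\xi\in\mathbb R^{\mathcal E}$ be a centered Gaussian vector with covariance

$$(I+V^\top V/\theta)^{-1}.$$

Its distribution does not depend on $G$. Put $f(y)=y/(1+y/\theta)$, which is increasing and bounded by $\theta$ on $[0,\infty)$. The scores $V\xi$ have covariance $f(VV^\top)$. Hence each difference $X_{ij}=b_i(\xi)-b_j(\xi)$ has variance $\sigma^2=2f(m)\le2\theta$.

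Let $V_U$ consist of the columns of $V$ indexed by $U$. Given $\xi_G$, the vector $\xi_U$ has covariance $(I+V_U^\top V_U/\theta)^{-1}$. The scores thus have conditional covariance $f(\Lambda)$, where $\Lambda=V_UV_U^\top$ is the Laplacian of $U$. Let $\nu_{ij}$ be the conditional variance of $X_{ij}$. Since $f(\Lambda)\mathbf 1=0$, we have $\sum_{i<j}\nu_{ij}=m\operatorname{tr}f(\Lambda)$.

The principal submatrix $\Lambda'$ of $\Lambda$ on the light labels has its eigenvalues in $[0,4\theta]$ by Gershgorin's theorem, and $f(y)\ge y/5$ on this interval. Eigenvalue interlacing and (9) give

$$\sum_{i<j}\nu_{ij}\ge m\operatorname{tr}f(\Lambda')\ge\frac m5\operatorname{tr}\Lambda'\ge\frac{mK}{10}.$$

The conditional mean $\mathbb E[X_{ij}\,|\,\xi_G]$ is a centered Gaussian variable with variance $\sigma^2-\nu_{ij}$. So for any $\hat\tau$ determined by $\xi_G$,

$$\mathbb E\big[|X_{ij}|-A^{\hat\tau}_{ij}X_{ij}\big]\ge\sqrt{\frac2\pi}\Big(\sigma-\sqrt{\sigma^2-\nu_{ij}}\Big)\ge\sqrt{\frac2\pi}\,\frac{\nu_{ij}}{2\sigma}\ge\frac{\nu_{ij}}{4\sqrt\theta}.$$

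Extend $r(\tau',\cdot)$ to all of $\mathbb R^{\mathcal E}$ by (3). The extension is positively homogeneous, and we have shown that

$$\mathbb E\,r(\hat\tau,\xi)\ge\gamma\,mK^{3/4}/40.\tag{10}$$

It remains to move $\xi$ into $\mathcal C$. Let $\Omega$ be the event that every row $\xi_{i\cdot}$ of the skew-symmetric matrix $\xi$ has length at most $4\sqrt m$. On $\Omega$, Lemma 7 with $J$ the identity and $u_i=\xi_{i\cdot}/(8\sqrt m)$ shows that

$$A=\frac{\xi}{28\sqrt m}\in\mathcal C .$$

Each row has covariance at most $I$, so $\mathbb E\exp(|\xi_{i\cdot}|_2^2/4)\le2^{m/2}$. Consequently $\Pr(\Omega^c)\le m\,2^{m/2}\exp(-4m)\le\exp(-3m)$. Since $r(\hat\tau,\xi)\le2\gamma\sum_{i<j}|X_{ij}|$, the Cauchy–Schwarz inequality bounds the contribution of $\Omega^c$ to the expectation in (10) by

$$2\gamma M\sqrt{2\theta}\,\exp(-3m/2)\le\gamma\,mK^{3/4}/80,$$

where we used $m\ge8$. Thus every $N$-scheme, run on $A$, satisfies

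$$\mathbb E\big[r(\hat\tau,A)\,\big|\,\Omega\big]\ge\frac{\gamma\,mK^{3/4}}{80\cdot28\sqrt m}\ge c\,K^{3/4}m^{-5/2}.\qquad\square$$

**Theorem 10:** There are absolute constants $c,C>0$ such that, for all $m\ge8$ and $m\le N\le M$, with $q=1-N/M$,

$$c\,q^{3/4}\,\frac mN\le R_{\rm ran}(m,N)\le C\,q^{3/4}\,\frac mN,$$

$$c\,q^{3/4}\sqrt{\frac mN}\le R_{\rm det}(m,N)\le C\,q^{3/4}\sqrt{\frac mN}.$$

*Proof:* The upper bounds are Theorem 5 with $\delta=0$ and Lemma 6. If $N\le\ell^2/9$, the lower bounds follow from Lemma 8 and $q\le1$. Otherwise $m/N\le C/m$, and they follow from Lemma 9 and $K^{3/4}\ge c\,q^{3/4}m^{3/2}$. $\square$

*Remark:* For $\varepsilon$ below an absolute constant, the number of exact base learners that is necessary and sufficient for regret $\varepsilon$ is therefore

$$\Theta\big(\min\{m^2,\,m/\varepsilon\}\big)\ \text{ with randomization},\qquad\Theta\big(\min\{m^2,\,m/\varepsilon^2\}\big)\ \text{ without}.$$

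Budgets below $m$ are excluded by monotonicity in $N$.

### D. Connections with Risk and Adaptive Voting

The excess risk of a ranking function is its regret averaged over the instances $x$. Sparse RPC draws its pairs once, independently of $x$. By Theorem 5 and Fubini's theorem, its expected excess risk is at most

$$C\big(q^{3/4}\,m/N+\mathbb E_x\,\delta(x)\big)$$

for every joint distribution of instances and rankings.

Conversely, let the instance be a relation drawn from the distribution in the proof of Lemma 8 or Lemma 9, according to the size of $N$. For this one learning problem, every $N$-scheme with exact base learners has excess risk at least $c\,q^{3/4}m/N$. Tailoring the pairs to the problem thus cannot improve the worst-case order. This concerns methods that see $x$ only through pairwise probabilities. It does not cover, for example, direct regression on the positions of the labels.

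One may also let each pair depend on the votes already seen, as in [12]. For deterministic procedures the lower bounds remain valid, with $G$ the set of pairs inspected on the input $A=0$. For randomized procedures Lemma 8 remains valid. Indeed, the unseen signs stay independent and uniform, and each newly seen sign raises $\sum_iO_i^2$ by one in conditional expectation. For $N\le\ell^2/9$, sparse RPC is hence optimal up to a constant even among adaptive procedures.

## VI. CONCLUSION

The optimality of RPC for Spearman's rank correlation is the endpoint of a trade-off between regret and the number of base learners. We have determined this trade-off up to absolute constants for all budgets from $m$ to $M$, for fixed as well as random pairs. Two questions remain open. The first is whether a polynomial-time procedure can avoid the factor $\log(2N/m)$ in Theorem 5. The second is whether adaptivity helps randomized procedures once the budget exceeds the range of Lemma 8.

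## REFERENCES

[1] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? In *Proc. COLT*, 2024. arXiv:2403.08831.

[2] N. Ailon. An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. *Journal of Machine Learning Research*, 13, 2012. arXiv:1011.0108.

[3] D. Fotakis, A. Kalavasis, and E. Psaroudaki. Label ranking through nonparametric regression. In *Proc. ICML*, 2022. arXiv:2111.02749.

[4] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *Proc. COLT*, 2012.

[5] M. M. Høgsgaard, K. G. Larsen, and L.-Y. Zou. The interplay between interpolation and aggregation in regression: Optimal sample complexity. arXiv:2605.29819, 2026.

[6] E. Hüllermeier and J. Fürnkranz. Ranking by pairwise comparison: A note on risk minimization. In *Proc. IEEE Int. Conf. on Fuzzy Systems*, 2004.

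[7] E. Hüllermeier and J. Fürnkranz. On predictive accuracy and risk minimization in pairwise label ranking. *Journal of Computer and System Sciences*, 76(1):49–62, 2010.

[8] E. Hüllermeier, J. Fürnkranz, W. Cheng, and K. Brinker. Label ranking by learning pairwise preferences. *Artificial Intelligence*, 172:1897–1916, 2008.

[9] A. Korba, A. Garcia, and F. d'Alché-Buc. A structured prediction approach for label ranking. In *Proc. NeurIPS*, 2018. arXiv:1807.02374.

[10] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

[11] A. Pananjady, C. Mao, V. Muthukumar, M. J. Wainwright, and T. A. Courtade. Worst-case vs average-case design for estimation from fixed pairwise comparisons. arXiv:1707.06217, 2017.

[12] S.-H. Park and J. Fürnkranz. Efficient pairwise classification. In *Proc. ECML*, 2007.

[13] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

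[14] N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. In *Proc. COLT*, 2005.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, first edition, 2018.

[16] F. Wauthier, M. Jordan, and N. Jojic. Efficient ranking from pairwise comparisons. In *Proc. ICML*, pages 109–117, 2013.
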